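# Measuring Feedback without Rank Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic scoring rules identify the effect of a score on outcomes when their deployment graph is connected. Rules that order a continuum of units in the same way never produce a connected graph. This paper determines how precisely feedback can be measured without connectivity. Consider finitely many known smooth rules that do not all agree at either extreme rank. Suppose the components of their graph accumulate on a common set, and chains of comparisons expand at every point of that set. If the set has dimension $d$ and feedback has Hölder smoothness $\beta$, the minimax rate for a linear feedback contrast is $n^{-\beta/(2\beta+1-d)}$. For $d<1$, this holds for every contrast whose identification relies on continuity. For $d=1$, it holds for every nonzero contrast of bounded variation. Three affine rules realize every $d\in(0,1]$. For contrasts of bounded variation, three explicit rules that move no score by more than $\epsilon$ match, up to a constant, every randomized or adaptive experiment under the same restriction.

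&nbsp;

A lender wants to know how much of the repayment advantage of highly scored borrowers is caused by the score. It is willing to tighten or loosen its scoring rule in different markets. It is not willing to place a weaker applicant ahead of a stronger one within a market. Every rule it deploys is therefore an increasing function of the same ranking. How much does this restriction cost in statistical precision?

Livdan, Maciel, and Schürhoff (2026) show that deterministic rules can separate feedback from fundamentals. Their deployment graph joins two scores when some unit receives them under two different rules, and their Theorem 4 identifies the feedback response when this graph is connected. Their structure theorem also makes a common ranking the natural case, since it shows that a stable score is an increasing transformation of the posterior fundamental. Under a common ranking, however, each score has finitely many neighbors. Every component of the graph is countable, so a continuum of scores is never connected.

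This paper shows how far connectivity can be relaxed and at what price. The relevant object is the *limit set*, the set of scores at which components accumulate. When all components approach this set, continuity ties their feedback levels together and restores identification. The limit set can be a single score, a Cantor set, or the entire score range.

The main theorem shows that the dimension of this set determines the attainable precision. It requires that the rules not all agree at an extreme rank and that chains of comparisons magnify score differences near the limit set. With $n$ observations per regime, Hölder smoothness $\beta$, and a limit set of dimension $d<1$, every linear contrast can be estimated at rate
$$n^{-\beta/(2\beta+1-d)}.$$
No estimator does better for any contrast whose identification relies on continuity. When $d=1$, the limit set is the whole range. Contrasts of bounded variation then have unbiased estimators with error of order $n^{-1/2}$, and smoothness is not needed.

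The lower bound comes from a feedback response that is almost invisible. Start with a small bump and copy it to every interval of scores that the graph links to its support. The copies cancel in all cross-regime comparisons, but they become narrower as they approach the limit set. Smoothness forces a bump of height $h^\beta$ to stop at width $h$. There are at most of order $h^{-d}$ stopping places, and only the fraction $h^{1-d}$ of the sample that falls in them can reveal the bump.

The number of rules matters sharply. With two rules that differ at almost every rank, no contrast that relies on continuity can be estimated faster than $n^{-\beta/(2\beta+1)}$. With three affine rules, every exponent above $\beta/(2\beta+1)$ and up to $1/2$ occurs for one fixed target, the average feedback gain. A uniform incumbent score, one slight tightening, and one slight loosening attain the parametric rate. Among all experiments that move scores by equally little, randomization and rank reversals improve on this design by at most a constant factor.

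**Related literature.** The outcome model and the deployment graph are due to Livdan et al. (2026), who build on Perdomo et al. (2020). Their results on deterministic regimes concern identification and give no rates. Mendler-Dünner et al. (2022) study other conditions under which the effect of a prediction is identified.

Rank-preserving regimes form a control-function model (Newey et al., 1999) in which the regime is a discrete instrument and the rank is the control variable. Identification by iterating comparisons and passing to a limit is due to Torgovitsky (2015) and D'Haultfœuille and Février (2015), who treat nonseparable models. The latter also use group actions to handle three or more instrument values. The identification statement in Lemma 1 below is their argument. Torgovitsky (2017) estimates a finitely parameterized version of that model, and Ishihara (2021) gives bounds when a binary instrument produces no crossing. The contribution here is a set of matching upper and lower bounds for nonparametric average effects, with any finite number of regimes and a known first stage. I know of no earlier result that relates such rates to the dimension of a limit set.

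Khan and Tamer (2010) show that parameters identified on thin sets are irregular. Chen and Gao (2026) find the minimax rate for the integral of a regression function over a submanifold, with an exponent determined by its codimension. The rate above has the same form with fractional codimension $1-d$. The mechanism differs because the target here is an ordinary population average, while the thin set is generated by iterating the design. Jochmans and Weidner (2019) relate the precision of fixed effects to the connectivity of a finite graph. A combinatorial gap between two and three monotone maps appears in Dujmović et al. (2016), who use the construction of Bourgain and Yehudayoff (2013) to build expanders from three monotone matchings. Those results are not used here.

The proofs adapt several classical ideas. Magnification with bounded distortion and its application at a Lebesgue point go back to Sullivan (see Deroin et al., 2009). Distortion control along disjoint intervals goes back to Denjoy (see Navas, 2011). The covering estimate follows the logic of Falconer (1989), and the passage from an inequality to a linear estimator follows Donoho (1994). The versions needed here are proved in Appendix A.

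## 1 Rank-Preserving Deployment

This section defines the estimation problem and the conditions that replace connectivity.

### 1.1 Setup

A unit has an observed rank $z$, uniformly distributed on $[0,1]$, and mean fundamental $u(z)$. Regime $r\in\{1,\dots,R\}$, where $R\ge2$, assigns the score $m_r(z)$. Each rule is known and infinitely differentiable, with $m_r'>0$ on $[0,1]$. Let $I_r=m_r((0,1))$. Throughout, the score range $S=\bigcup_r I_r$ is an interval.

Each regime supplies $n$ observations $(z_{ri},y_{ri})$ with
$$y_{ri}=u(z_{ri})+f(m_r(z_{ri}))+e_{ri},\tag{1}$$
where $f$ is the feedback response. All ranks and residuals are independent, and the residuals are standard normal. The upper bounds use only that the residuals have conditional mean zero and conditional variance at most one.

Fix $\beta>0$ and $L>0$, and let $p=\lceil\beta\rceil-1$. The Hölder norm on $S$ is
$$\|f\|_\beta=\sum_{j=0}^{p}\|f^{(j)}\|_\infty+\sup_{s\ne t}\frac{|f^{(p)}(s)-f^{(p)}(t)|}{|s-t|^{\beta-p}}.$$
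The parameter class $\mathcal F$ contains all measurable pairs $(u,f)$ with $\|u\|_\infty\le L$ and $\|f\|_\beta\le L$.

A constant can always be moved between $u$ and $f$. The targets are therefore *contrasts*,
$$\psi_w(f)=\int_S w(s)f(s)\,ds,\qquad w\in L^2(S),\quad\int_Sw=0.\tag{2}$$
One example is the average effect of replacing one rule by another, for which $w$ is a difference of score densities. Another is the *average gain*
$$\bar k=\frac{\operatorname{Cov}\big(m_1(z),f(m_1(z))\big)}{\operatorname{Var}(m_1(z))}.\tag{3}$$
This is the self-fulfilling part of the slope in a regression of the outcome on the incumbent score. When $m_1(z)=z$, its weight is $w(s)=12(s-1/2)$ on $(0,1)$.

Write $\mathrm{TV}(w)$ for the total variation of $w$, extended by zero to $\mathbb R$. The minimax risk is
$$\mathcal R_n(w)=\inf_{\widehat\psi}\ \sup_{(u,f)\in\mathcal F}\Big(\mathbb E\big[(\widehat\psi-\psi_w(f))^2\big]\Big)^{1/2}.$$

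Replacing $(u,f)$ by $(u-F\circ m_1,f+F)$ leaves the first regime unchanged. Its effect on the other regimes is measured by
$$D(F)^2=\sum_{r=2}^R\int_0^1\big[F(m_r(z))-F(m_1(z))\big]^2dz.\tag{4}$$

**Definition 1.** *A contrast is balanced if $\psi_w(F)=0$ for every bounded measurable $F$ with $D(F)=0$. Otherwise it is unbalanced.*

Balanced contrasts are identified even when feedback may be discontinuous. The difference between the average outcomes of two deployed regimes is an example. Unbalanced contrasts are those whose identification relies on continuity.

### 1.2 The limit set

For $r\ne q$, the *link* $m_r\circ m_q^{-1}\colon I_q\to I_r$ sends a unit's score in regime $q$ to its score in regime $r$. A *chain* is a finite composition of links, taken on the open interval where it is defined. The identity on $S$ counts as a chain. The *component* of a score is the set of its images under all chains defined at that score. These are the components of the deployment graph generated by the interior ranks, and each is countable.

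The *limit set* $\Lambda$ consists of the points of $S$ that are accumulation points of some component.

**Assumption 1** (Common limit set). *The rules do not all agree at $z=0$, and they do not all agree at $z=1$. The set $\Lambda$ is nonempty and lies in the closure of every component.*

**Assumption 2** (Expansion). *For every $x\in\Lambda$, the derivatives $g'(x)$ are unbounded as $g$ ranges over the chains defined at $x$.*

Both assumptions concern only the known rules. Assumption 1 asks that the graph be connected in the limit. Assumption 2 holds, for example, at a score where two rules cross with different slopes, because repeating one link magnifies distances there geometrically.

**Lemma 1** (Limit set). *Under Assumption 1, $\Lambda$ is closed in $S$ and invariant under chains. It is either all of $S$ or nowhere dense. A continuous feedback response is identified on $S$ up to a constant.*

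## 2 Minimax Rates

This section states the main theorem, gives a lower bound for two regimes, and shows that expansion cannot be omitted. Constants may depend on the rules, $\beta$, and $L$. Lower-bound constants may also depend on $w$.

### 2.1 The dimension theorem

Let $N(A,h)$ be the least number of intervals of length $h$ that cover $A$. The box dimension of $A$ is the limit of $\log N(A,h)/\log(1/h)$ as $h\downarrow0$.

**Theorem 1** (Dimension and precision). *Under Assumptions 1 and 2, the box dimension $d$ of $\Lambda$ exists, and $d=1$ if and only if $\Lambda=S$. The following statements hold.*

*(i) Suppose $d<1$. Every contrast satisfies $\mathcal R_n(w)\le C\|w\|_2\,n^{-\beta/(2\beta+1-d)}$. Every unbalanced contrast satisfies*
$$\mathcal R_n(w)\asymp n^{-\beta/(2\beta+1-d)}\qquad(n\to\infty).\tag{5}$$
*The balanced contrasts form a closed subspace of infinite codimension.*

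*(ii) Suppose $d=1$. Every nonzero contrast of bounded variation satisfies $\mathcal R_n(w)\asymp n^{-1/2}$. If $w$ vanishes outside an interval $U\subseteq S$, there is an estimator, linear in the outcomes, such that*
$$\mathbb E[\widehat\psi]=\psi_w(f),\qquad\operatorname{Var}(\widehat\psi)\le\frac{C\,|U|\,\mathrm{TV}(w)^2}{n}\tag{6}$$
*for all measurable $u$ and $f$ bounded by $L$.*

Part (i) applies even when the weight $w$ is smooth and supported far from the limit set. A lender evaluating a policy for one band of scores may be limited by the scarcity of observations near a fractal set elsewhere in the score range.

The upper bound in part (i) rests on the inequality
$$\inf_{c\in\mathbb R}\|f-c\|_{L^2(S)}\le C\Big[h^{-(1-d)/2}D(f)+h^\beta\|f\|_\beta\Big],\qquad0<h<1.\tag{7}$$
Chains carry a fixed band of scores into an interval of width $h$, where smoothness controls the response. A single such route passes through very little data. A limit set of dimension $d$ offers about $h^{-d}$ routes, and averaging over them produces the factor $h^{-(1-d)/2}$.

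Part (ii) holds at every scale. The difference between average feedback on two adjacent bands of width $h$ has $\mathrm{TV}(w)$ of order $1/h$. Equation (6) gives a variance of order $1/(nh)$, which is the order of the variance of a local average when $u$ is known.

### 2.2 Two regimes

With two rules, each component is a path. The copies of a bump can then stop in at most two places, whatever the shape of the rules.

**Theorem 2** (Two-regime barrier). *Suppose $R=2$ and the rules differ at almost every rank. Assumptions 1 and 2 are not imposed. The balanced contrasts have infinite codimension, and every unbalanced contrast satisfies*
$$\mathcal R_n(w)\ge c\,n^{-\beta/(2\beta+1)}$$
*for some $c>0$ and all large $n$. This rate is attained if the rules agree at exactly one rank, that rank is interior, and their slopes differ there.*

For these contrasts, a single rank-preserving reform gives at best the rate for estimating a regression function at one point.

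### 2.3 Dense components without expansion

Density of the components guarantees identification of continuous feedback. It does not guarantee any rate.

**Proposition 1** (Arbitrarily slow learning). *Let $m_1(z)=z$, $m_2(z)=z+1/2$, and $m_3(z)=z+\alpha$, with $\alpha\in(0,1/2)$ irrational. Then Assumption 1 holds with $\Lambda=S$. For every sequence $\delta_n\to0$, there is such an $\alpha$ for which the minimax risk of the average gain is at least $\delta_n$ for infinitely many $n$.*

Every chain in this example has slope one. Assumption 2 therefore cannot be dropped from Theorem 1.

## 3 Designs with Three Regimes

This section shows that three rules realize every positive dimension and compares one such design with randomized experiments.

### 3.1 Every exponent occurs

Take the incumbent score to be the rank itself, and let the other regimes compress it.

**Proposition 2** (Compression designs). *Let $m_1(z)=z$. For $r\ge2$, suppose $m_r$ maps $[0,1]$ into itself and $m_r'<1$ on $[0,1]$.*

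*(i) If the ranges $m_r([0,1])$, $r\ge2$, are disjoint subsets of $(0,1)$, then Assumptions 1 and 2 hold, and $\Lambda$ is the unique nonempty compact set with $\Lambda=\bigcup_{r\ge2}m_r(\Lambda)$. If these rules are affine with slopes $\lambda_r$, then $\sum_{r\ge2}\lambda_r^d=1$ and the average gain is unbalanced.*

*(ii) If the open ranges $I_r$, $r\ge2$, cover $(0,1)$, then Assumptions 1 and 2 hold with $\Lambda=S$.*

For $0<\lambda<1/2$, consider
$$m_1(z)=z,\qquad m_2(z)=\tfrac14+\lambda\big(z-\tfrac12\big),\qquad m_3(z)=\tfrac34+\lambda\big(z-\tfrac12\big).\tag{8}$$
The limit set is a Cantor set of dimension $d=\log2/\log(1/\lambda)$. As $\lambda$ varies, the minimax exponent for $\bar k$ takes every value strictly between $\beta/(2\beta+1)$ and $1/2$. The target stays fixed, and the design consists of three straight lines throughout.

### 3.2 Small recalibrations

An institution may tolerate only small departures from its incumbent score. For $0<\epsilon\le1/2$, consider
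$$m_1(z)=z,\qquad m_2(z)=(1-\epsilon)z,\qquad m_3(z)=\epsilon+(1-\epsilon)z.\tag{9}$$
An *$\epsilon$-experiment* assigns scores $s_i\in[0,1]$ with $|s_i-z_i|\le\epsilon$ to $3n$ units and observes $y_i=u(z_i)+f(s_i)+e_i$. Assignments may depend on ranks, earlier outcomes, and outside randomization. They may reverse rankings.

**Theorem 3** (Three rules match any local experiment). *Let $w$ be a nonzero contrast of bounded variation on $(0,1)$.*

*(i) Under design (9), some linear estimator is unbiased for all measurable $u$ and $f$ bounded by $L$, with variance at most*
$$\frac{3(4L^2+1)\,\mathrm{TV}(w)^2}{n\epsilon^2}.$$

*(ii) Under every $\epsilon$-experiment, every estimator has root mean squared error at least $c\min\{1,(\epsilon\sqrt n)^{-1}\}$ at some point of $\mathcal F$. The constant $c>0$ depends only on $w$, $\beta$, and $L$.*

When $\epsilon\sqrt n<1$, the zero estimator attains the order in part (ii). Design (9) is therefore optimal up to a factor that depends on neither $n$ nor $\epsilon$.

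The estimator can be very simple. Let $\mu_r(z)$ be the conditional outcome mean in regime $r$. At $\epsilon=1/2$, a change of variables gives
$$\bar k=6\int_0^1\Big\{z\,[\mu_3(z)-\mu_1(z)]+(1-z)\,[\mu_1(z)-\mu_2(z)]\Big\}\,dz$$
for all bounded $u$ and $f$. Table 1 compares the designs.

**Table 1: Precision of the average gain when $m_1(z)=z$**

| Additional rules | Limit set | Minimax risk |
|---|---|---|
| $1/4+z/2$ | One point | $n^{-\beta/(2\beta+1)}$ |
| Design (8) | Cantor set, $d=\log2/\log(1/\lambda)$ | $n^{-\beta/(2\beta+1-d)}$ |
| Design (9), fixed $\epsilon<1/2$ | All scores | $n^{-1/2}$ |
| $z+1/2$ and $z+\alpha$, suitable irrational $\alpha$ | All scores, no expansion | Arbitrarily slow along a subsequence |

## 4 Conclusion

Rules that preserve a ranking leave the deployment graph with uncountably many components. Under a common limit set and expansion, the statistical cost of this disconnection is determined by the dimension of the set where the components meet. A second rule can identify continuous feedback. A well-chosen third rule makes contrasts of bounded variation estimable at the parametric rate.

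The analysis takes the rules and ranks as known and holds $u$ and $f$ fixed across regimes. For $d<1$, it gives only an upper bound for balanced contrasts. It does not classify all designs that violate Assumption 1 or 2, and Proposition 1 shows that dimension alone cannot do so.

## Appendix A Proofs

Positive constants $c$ and $C$ may change between lines, and $B(x,t)=(x-t,x+t)$. Each fixed chain $g$ has bounded derivatives of every order and a first derivative bounded away from zero. Telescoping over its links and changing variables gives
$$\|f\circ g-f\|_{L^2(\operatorname{dom}g)}\le C_g\,D(f).\tag{A.1}$$

**Proof of Lemma 1.** There is more than one component. A point of $S$ in the closure of every component is therefore an accumulation point of a component that does not contain it. Together with Assumption 1, this shows that $\Lambda$ is the intersection of the closures in $S$ of all components. Hence it is closed in $S$. It is invariant because links are homeomorphisms between open intervals and preserve components. If $\Lambda$ contains an interval, every component meets it, and invariance gives $\Lambda=S$.

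Two continuous responses consistent with the same data differ by a continuous $F$ with $D(F)=0$. This function is constant on the closure of each component. The closures share a point, so $F$ is constant. □

### A.1 Two statistical reductions

**Lemma A.1.** *Suppose $|\psi_w(f)|\le A\,D(f)+B\|f\|_\beta$ whenever $\|f\|_\beta<\infty$. Then some linear estimator has bias at most $BL$ and variance at most $R(4L^2+1)A^2/n$ on $\mathcal F$. If $|\psi_w(f)|\le A\,D(f)$ for all $f\in L^2(S)$, some linear estimator is unbiased and satisfies this variance bound for all measurable $u,f$ bounded by $L$.*

*Proof.* Let $\nabla f=(f\circ m_r-f\circ m_1)_{r\ge2}$. Give the product of $L^2(0,1)^{R-1}$ and the Hölder space the seminorm $A\|\cdot\|_2+B\|\cdot\|_\beta$. The functional $(\nabla f,f)\mapsto\psi_w(f)$ is dominated by this seminorm. By the Hahn–Banach theorem, it has a dominated extension to the product. Representing the extension on the first factor gives $a_2,\dots,a_R$ with $\sum_{r\ge2}\|a_r\|_2^2\le A^2$ and
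$$\Big|\psi_w(f)-\sum_{r\ge2}\int_0^1a_r\,(f\circ m_r-f\circ m_1)\Big|\le B\|f\|_\beta.$$
Set $a_1=-\sum_{r\ge2}a_r$ and $\widehat\psi=n^{-1}\sum_{r,i}a_r(z_{ri})y_{ri}$. The weights sum to zero at each rank, so $u$ cancels from the mean. The variance bound follows from $\mathbb E[y^2\mid z]\le4L^2+1$ and $\|a_1\|_2^2\le(R-1)A^2$. For the last statement, take $B=0$ and replace the Hölder space by $L^2(S)$. □

**Lemma A.2.** *If $\|F\|_\beta\le L$ and $nD(F)^2\le1$, then $\mathcal R_n(w)\ge|\psi_w(F)|/3$.*

*Proof.* This is Le Cam's two-point argument. The pairs $(0,0)$ and $(-F\circ m_1,F)$ lie in $\mathcal F$. The Kullback–Leibler divergence between their sample densities $p_0$ and $p_1$ is $nD(F)^2/2\le1/2$. Pinsker's inequality gives $\int\min(p_0,p_1)\ge1/2$. Since $\widehat\psi^2+(\widehat\psi-\psi_w(F))^2\ge\psi_w(F)^2/2$, the two mean squared errors sum to at least $\psi_w(F)^2/4$. □

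### A.2 Magnification near the limit set

Assumptions 1 and 2 hold throughout this subsection.

**Lemma A.3.** *There is a compact interval $K\subset S$ such that each of the two intervals forming $S\setminus\operatorname{int}K$ is sent into $\operatorname{int}K$ by a link. If $\Lambda\ne S$, the endpoints of $K$ can be taken outside $\Lambda$. For every open interval $J\subseteq S$ that meets $\Lambda$, finitely many intervals cover $S$, each of which is sent into $J$ by a chain. Consequently, for every constant $c_0$,*
$$\|f-c_0\|_{L^2(S)}\le C_J\big[\|f-c_0\|_{L^2(J)}+D(f)\big].\tag{A.2}$$

*Proof.* The left endpoint of $S$ equals $m_q(0)$ for some $q$. By Assumption 1, some $m_r(0)$ is larger, so it lies in $S$. The link $m_r\circ m_q^{-1}$ then sends a short left end of $S$ into a compact subset of $S$. The right end is symmetric. Every sufficiently large $K$ has the first property. If $\Lambda\neq S$, it is nowhere dense, and the endpoints can avoid it.

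Every component meets $J$. Each point of $K$ therefore has a neighborhood that a chain sends into $J$. Take a finite subcover, and compose with the two end links to cover $S$. Applying (A.1) on each interval gives (A.2). □

Let $\Lambda_0=\Lambda\cap K$, a nonempty compact set. At each $x\in\Lambda_0$, take a chain with a sufficiently large derivative and follow it, if necessary, by an end link. The result has derivative above two and takes values in $K$ on a neighborhood of $x$. Compactness gives $\rho>0$, a finite set $\mathcal T$ of chains, and a choice of $\tau_x\in\mathcal T$ for each $x\in\Lambda_0$ such that
$$\tau_x'\ge2\ \text{ on }B(x,\rho),\qquad\tau_x(B(x,\rho))\subseteq K.$$

When $\Lambda\ne S$, the choice can be made consistently. The nowhere dense compact set $\Lambda_0$ splits into finitely many disjoint compact pieces of arbitrarily small diameter. Use one chain on each piece, and reduce $\rho$ until the balls $B(x,\rho)$ lie in $K$ and balls centered in different pieces are disjoint. A single map $T$ then equals $\tau_x$ on every $B(x,\rho)$.

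In either case, for $x\in\Lambda_0$ define
$$x_0=x,\qquad x_{j+1}=\tau_{x_j}(x_j)\in\Lambda_0,\qquad g_j=\tau_{x_{j-1}}\circ\dots\circ\tau_{x_0},\qquad\sigma_j(x)=g_j'(x).$$
Here $g_0$ is the identity, and $2\le\sigma_{j+1}(x)/\sigma_j(x)\le C$. Given $f$, let $\Delta=\sum_{\tau\in\mathcal T}|f\circ\tau-f|\,\mathbf 1_{\operatorname{dom}\tau}$. By (A.1), $\|\Delta\|_2\le C\,D(f)$.

**Lemma A.4.** *The following statements hold uniformly in $x\in\Lambda_0$ and $k\ge0$.*

*(i) The inverse $g_k^{-1}$ is defined on $B(x_k,\rho)$, where $g_j\circ g_k^{-1}$ is $2^{j-k}$-Lipschitz for $j\le k$. The intervals $V_k(x)=g_k^{-1}(B(x_k,\rho))$ decrease in $k$. If $\Lambda\ne S$, then $g_k=T^k$ on $V_k(x)$.*

*(ii) The function $\log(g_k^{-1})'$ is $C$-Lipschitz on $B(x_k,\rho)$. Hence $g_k'\asymp\sigma_k(x)$ on $V_k(x)$, and $B(x,c/\sigma_k(x))\subseteq V_k(x)\subseteq B(x,C/\sigma_k(x))$.*

*(iii) For $0<t\le\rho$, the largest $k$ with $B(x,t)\subseteq V_k(x)$ satisfies $\sigma_k(x)\asymp1/t$.*

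*(iv) On $V_k(x)$, $|f\circ g_k-f|\le\sum_{j<k}\Delta\circ g_j$.*

*Proof.* The inverse of $\tau_{x_j}$ is defined and $\frac12$-Lipschitz on $B(x_{j+1},\rho)$, and it sends this ball into $B(x_j,\rho/2)$. Induction gives (i), and telescoping gives (iv). Next,
$$\log(g_k^{-1})'=-\sum_{j<k}(\log\tau_{x_j}')\circ g_j\circ g_k^{-1}.$$
The $j$th term is $C2^{j-k}$-Lipschitz, which proves (ii). For (iii), apply the ball inclusions in (ii) at $k$ and $k+1$. □

**Lemma A.5.** *Let $f$ be bounded with $D(f)=0$. If $f$ has a Lebesgue point $x\in\Lambda_0$ with value $c_0$, then $f=c_0$ almost everywhere on $S$.*

*Proof.* By (A.1), $f\circ g_k=f$ almost everywhere on $V_k(x)$. Lemma A.4(ii) gives
$$\int_{B(x_k,\rho)}|f-c_0|\le C\sigma_k(x)\int_{V_k(x)}|f-c_0|\longrightarrow0.$$
Let $x_*\in\Lambda_0$ be a subsequential limit of $x_k$. Then $f=c_0$ almost everywhere on $B(x_*,\rho/2)$, and (A.2) extends the equality to $S$. □

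**Lemma A.6.** *If $\Lambda\ne S$, there is $d\in[0,1)$ such that $N(\Lambda,h)\asymp N(\Lambda_0,h)\asymp h^{-d}$ for $0<h\le1$.*

*Proof.* Write $N(h)=N(\Lambda_0,h)$. Changing the scale by a bounded factor changes covering numbers by a bounded factor.

Each ball $B(y,\rho)$ with $y\in\Lambda_0$ contains one of finitely many fixed open intervals that meet $\Lambda$. By Lemma A.3 and invariance, $\Lambda$ is covered by boundedly many uniformly Lipschitz images of subsets of $\Lambda\cap B(y,\rho)$. This last set lies in $\Lambda_0$. Thus
$$N(\Lambda\cap B(y,\rho),h)\asymp N(h)\asymp N(\Lambda,h).$$

The chain $g_k$ maps $\Lambda\cap V_k(x)$ onto $\Lambda\cap B(x_k,\rho)$ with derivative comparable to $\sigma_k(x)$. For $t\le\rho$, the ball $B(x,t)$ lies between two intervals $V_k(x)$ whose values of $\sigma_k(x)$ are both comparable to $1/t$. Therefore
$$N(\Lambda_0\cap B(x,t),th)\asymp N(h)$$
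uniformly in $x\in\Lambda_0$ and $t,h\in(0,1]$. For $t>\rho$, this follows directly from the preceding display.

Sum over a maximal $t$-separated subset of $\Lambda_0$. It has $\asymp N(t)$ points, the corresponding balls cover $\Lambda_0$, and an interval of length $th$ meets boundedly many of them. Hence $N(th)\asymp N(t)N(h)$. The monotone function $\nu(s)=\log N(e^{-s})$ satisfies $|\nu(s+s')-\nu(s)-\nu(s')|\le C$. By Fekete's lemma, $d=\lim_{s\to\infty}\nu(s)/s$ exists. Dividing $|\nu(js)-j\nu(s)|\le jC$ by $j$ and letting $j\to\infty$ gives $|\nu(s)-ds|\le C$.

Clearly $0\le d\le1$. If $d=1$, the neighborhoods of $\Lambda_0$ have measure bounded away from zero, so $\Lambda_0$ has positive measure. Apply Lemma A.5 to $\mathbf 1_\Lambda$ at a density point of $\Lambda_0$. Then $\Lambda$ has full measure and is closed in $S$, contradicting $\Lambda\ne S$. □

### A.3 Hiding a feedback response

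This subsection does not use Assumption 1 or 2.

Call a nonempty open interval $G\subseteq S$ *wandering* if it has two properties. Every chain defined at some point of $G$ is defined on all of $G$. Any two such chains either coincide on $G$ or have disjoint images.

Index the distinct restrictions to $G$ as $g_v$, and write $G_v=g_v(G)$ and $\ell_v=|G_v|$. Two indices are adjacent if their maps differ by one link. This defines a connected graph of degree at most $R(R-1)$, in which adjacent indices have comparable lengths. For a contrast $w$, define
$$W_G=\sum_v(w\circ g_v)\,g_v'\in L^1(G).$$

**Lemma A.7.** *If $W_G\ne0$ for some wandering $G$, then $w$ is unbalanced. If the closure of $\Lambda$ has measure zero, the converse holds, and the balanced contrasts form a closed subspace of infinite codimension.*

*Proof.* For bounded $\phi$ on $G$, the function $F=\sum_v(\phi\circ g_v^{-1})\mathbf 1_{G_v}$ is bounded. It satisfies $D(F)=0$ and $\psi_w(F)=\int_G\phi W_G$. This proves the first statement.

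For the converse, let $Z$ be the union of the closure of $\Lambda$ in $S$ and the components of those extreme scores $m_r(0),m_r(1)$ that lie in $S$. The set $Z$ is invariant and null. It is closed in $S$ because the finitely many added components accumulate in $S$ only at points of $\Lambda$.

Let $I$ be a maximal interval of $S\setminus Z$. Each $I_q$ either contains $I$ or is disjoint from it. Every chain defined at a point of $I$ is thus defined on $I$ and maps it onto a maximal interval of $S\setminus Z$. The chains that map $I$ onto itself restrict to a group $H$ of increasing homeomorphisms.

A nonidentity element of $H$ has no fixed point in $I$. Otherwise its iterates or inverse iterates would make a component accumulate at a point of $I$. Fix $s\in I$. The set $Hs$ has no accumulation point in $I$, and $H$ permutes the maximal intervals of $I\setminus Hs$. An element that preserves one of them fixes an endpoint lying in $Hs$, so it is the identity. Each of these intervals is therefore wandering. Thus countably many wandering intervals $G^1,G^2,\dots$ cover almost all of $S$.

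Suppose $W_{G^i}=0$ for every $i$, and let $F$ be bounded with $D(F)=0$. Let $\Omega_i$ be the union of the images of $G^i$, and let $F_i$ be $F$ times the indicator of $\Omega_i\setminus\bigcup_{j<i}\Omega_j$. This set is invariant, so $\psi_w(F_i)=\int_{G^i}F_iW_{G^i}=0$. Summing gives $\psi_w(F)=0$, so $w$ is balanced.

Balance is a closed linear condition. A contrast supported in a wandering interval $G$ has $W_G=w$, so none of the nonzero contrasts in this infinite-dimensional space is balanced. □

For $h\le|G|$, let $A_h$ be the set of indices reachable from the identity along a path on which $\ell_v\ge h$. This set is finite. Let $\partial A_h$ contain its members that have a neighbor outside it. Such a neighbor has length below $h$, so $h\le\ell_v\le Ch$ on $\partial A_h$.

**Lemma A.8.** *Let $G$ be wandering. Then $g_v'\asymp\ell_v$ on $G$, uniformly in $v$. Suppose $W_G\ne0$ and, for some $d\in[0,1)$, $|\partial A_h|\le Ch^{-d}$ for all small $h$. Then $\mathcal R_n(w)\ge c\,n^{-\beta/(2\beta+1-d)}$ for all large $n$.*

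*Proof.* Take a shortest path $v_0,\dots,v_k=v$ from the identity, with links $\varphi_1,\dots,\varphi_k$. Then
$$\log g_v'=\sum_{i<k}(\log\varphi_{i+1}')\circ g_{v_i}.\tag{A.3}$$
The intervals $G_{v_i}$ are disjoint, so $\sum_i\ell_{v_i}\le|S|$. The oscillation of (A.3) on $G$ is therefore bounded, which gives $g_v'\asymp\ell_v$.

Suppose the derivatives of every $g_v$ of orders $1,\dots,j$ are at most $C\ell_v$ in absolute value. Differentiating (A.3) bounds the first $j$ derivatives of $\log g_v'$ by $C\sum_i\ell_{v_i}\le C$. Hence $|g_v^{(j+1)}|\le C\ell_v$. By induction, each derivative of $g_v/\ell_v$ is bounded uniformly in $v$, and the first is bounded below. Inverting and rescaling gives $|(g_v^{-1})^{(j)}|\le C_j\ell_v^{-j}$ for $j\geq1$.

Choose $\phi\in C_c^\infty(G)$ with $\int\phi W_G\ne0$, and set
$$F_h=\sum_{v\in A_h}(\phi\circ g_v^{-1})\mathbf 1_{G_v}.$$
The terms are smooth and have disjoint supports. Thus $\|F_h^{(j)}\|_\infty\le C_jh^{-j}$ for every $j$, and $\|F_h\|_\beta\le Ch^{-\beta}$. The sets $A_h$ exhaust the indices as $h\downarrow0$, so dominated convergence gives $\psi_w(F_h)\to\int\phi W_G\ne0$.

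For a link $\varphi$, the bounded function $F_h\circ\varphi-F_h$ vanishes outside $\bigcup_vG_v$. If $\varphi\circ g_v=g_{v'}$, it also vanishes on $G_v$ unless exactly one of $v,v'$ belongs to $A_h$. Therefore
$$D(F_h)^2\le Ch\,|\partial A_h|\le Ch^{1-d}.$$
Take $h=n^{-1/(2\beta+1-d)}$ and $F=c_1h^\beta F_h$. For a sufficiently small constant $c_1$, we have $\|F\|_\beta\le L$ and $nD(F)^2\le1$. Lemma A.2 gives $\mathcal R_n(w)\ge ch^\beta$. □

### A.4 Proofs of the main results

**Proof of Theorem 1.** The statements about $d$ follow from Lemma A.6.

*Part (i).* Steps 1 to 3 prove (7) and the upper bound. Step 4 proves the lower bound.

*Step 1. Find an inexpensive route to scale $h$.* Let $X$ be a maximal $h$-separated subset of $\Lambda_0$, so $|X|\asymp h^{-d}$. For $x\in X$, let $k=k(x)$ be the first index with $\sigma_k(x)\ge1/h$. Define
$$U_j(x)=g_j(V_k(x)),\qquad E(x)=\|f-f\circ g_k^{-1}\|_{L^2(B(x_k,\rho))}.$$
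The map $g_j\circ g_k^{-1}$ sends $B(x_k,\rho)$ onto $U_j(x)$ with derivative comparable to $h\sigma_j(x)$. Lemma A.4(iv) gives
$$E(x)\le C\sum_{j<k(x)}(h\sigma_j(x))^{-1/2}\,\|\Delta\|_{L^2(U_j(x))}.\tag{A.4}$$

For $i\ge0$, let $\mathcal P_i$ contain the pairs $(x,j)$ with $x\in X$, $j<k(x)$, and $2^i\le\sigma_j(x)<2^{i+1}$. Each $x$ appears at most once in $\mathcal P_i$. We claim that no score lies in more than $C2^{id}$ of the intervals $U_j(x)$ with $(x,j)\in\mathcal P_i$.

Cover $\Lambda_0$ by at most $C2^{id}$ intervals $Q$ of length $c2^{-i}$. For small $c$, Lemma A.4(ii) shows that $Q\subseteq V_j(x)$ whenever $(x,j)\in\mathcal P_i$ and $x\in Q$. Then $T^j$ is a diffeomorphism on $Q$ with derivative comparable to $2^i$.

If $(x',j')\in\mathcal P_i$ also has $x'\in Q$, then $\sigma_j(x')\asymp2^i\asymp\sigma_{j'}(x')$, which forces $|j-j'|\le C$. Only boundedly many values of $j$ therefore occur in $Q$. For each of them, the points $T^jx'$ with $x'\in X\cap Q$ are $c2^ih$-separated. The interval $U_j(x')$ contains $T^jx'$ and has length at most $C2^ih$. The intervals coming from one $Q$ thus have bounded overlap, which proves the claim.

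By the Cauchy–Schwarz inequality and the claim,
$$\sum_{(x,j)\in\mathcal P_i}\|\Delta\|_{L^2(U_j(x))}\le C|X|^{1/2}\,2^{id/2}\,\|\Delta\|_2.$$
Averaging (A.4) over $X$ and using $d<1$ gives
$$\frac1{|X|}\sum_{x\in X}E(x)\le C\,D(f)\sum_{i\ge0}(2^ih)^{-(1-d)/2}\le Ch^{-(1-d)/2}D(f).$$

Fix an $x$ for which $E(x)$ is at most this average. Let $\pi$ be the Taylor polynomial of $f$ at $x$ of degree $p$, and set $P=\pi\circ g_k^{-1}$. Since $|V_k(x)|\le Ch$,
$$\|f-P\|_{L^2(B(x_k,\rho))}\le C\eta,\qquad\eta=h^{-(1-d)/2}D(f)+h^\beta\|f\|_\beta.\tag{A.5}$$

*Step 2. Construct local contractions.* Follow the magnification sequence $y_0,y_1,\dots$ of any point $y_0\in\Lambda_0$. By compactness, $|y_j-y_l|<\rho/4$ for some $l\ge j+2$. By Lemma A.4(i), there is a $\frac14$-Lipschitz chain on $B(y_l,\rho)$ that sends $y_l$ to $y_j$. It maps the closed ball of radius $\rho/2$ about $y_l$ into itself. Its fixed point is a limit of iterates of $y_l$, so it lies in $\Lambda$.

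The component of this fixed point is dense in $\Lambda$. Each of its points is fixed by a conjugate chain, with derivative at most $1/4$ there. We can therefore select finitely many pairs $(J,\chi)$, independently of $f$ and $h$, with the following properties. The set $J$ is a nondegenerate compact interval centered on $\Lambda$. The chain $\chi$ fixes its center and satisfies $\chi'\le1/2$ on $J$. Every ball $B(y,\rho)$ with $y\in\Lambda_0$ contains one of these intervals. Choose a pair with $J\subset B(x_k,\rho)$.

*Step 3. Remove the polynomial.* We claim that
$$\inf_{c_0}\|P-c_0\|_{L^2(J)}\le C\,\|P\circ\chi-P\|_{L^2(J)}\tag{A.6}$$
uniformly in $x$, $k$, and $\pi$. This is trivial if $\pi$ is constant.

Otherwise, absorb an affine map into $\pi$ and write $P=\pi\circ\gamma$, where $\gamma$ maps $J$ increasingly onto $[0,1]$. By Lemma A.4(ii), $\gamma$ is bi-Lipschitz with a fixed constant. Such maps form a compact set in the uniform norm. Subtracting a constant and rescaling, we may assume that $\pi(0)=0$ and that its coefficient vector has length one.

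On this compact set of pairs $(\pi,\gamma)$, the left side of (A.6) is bounded and $\|P\circ\chi-P\|_{L^2(J)}$ is continuous. The latter never vanishes. Indeed, $P\circ\chi=P$ would make the continuous function $P$ equal to its value at the fixed point of $\chi$, and $\pi$ would be constant. This proves (A.6).

By (A.1) and (A.5), $\|P\circ\chi-P\|_{L^2(J)}\le C[D(f)+\eta]\le C\eta$. Equations (A.5) and (A.6) now give a constant $c_0$ with $\|f-c_0\|_{L^2(J)}\le C\eta$. Equation (A.2) extends the bound to $S$ and proves (7).

Since $\int w=0$, inequality (7) gives $|\psi_w(f)|\le C\|w\|_2\,\eta$. Lemma A.1 yields
$$\mathcal R_n(w)\le C\|w\|_2\big[h^{-(1-d)/2}n^{-1/2}+h^\beta\big].$$
Taking $h=\frac12n^{-1/(2\beta+1-d)}$ proves the upper bound.

*Step 4. Count the stopping places.* The set $\Lambda$ is closed in $S$ and null. Lemma A.7 gives the statement about balanced contrasts. For unbalanced $w$, it gives a wandering $G$ with $W_G\ne0$. A wandering interval contains at most one point of each component, so $G$ and its images avoid $\Lambda$. Fix $s_0\in G$ and let $s_v=g_v(s_0)$. We show that
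$$\operatorname{dist}(s_v,\Lambda_0)\le C\ell_v\qquad\text{whenever }s_v\in K.\tag{A.7}$$

Let $x\in\Lambda_0$ be nearest to $s_v$, at distance $t>0$. If $2t\le\rho$, take the largest $k$ with $B(x,2t)\subseteq V_k(x)$. The ball $B(s_v,t)$ lies in $V_k(x)\subseteq K$ and avoids $\Lambda$. On this ball $g_k'\asymp1/t$, so its image contains a ball of radius $c$ about $g_k(s_v)$ that avoids $\Lambda$. If $2t>\rho$, take $k=0$.

In both cases $g_k'(s_v)\asymp1/t$, and $g_k(s_v)$ lies in the fixed compact set $\{s\in K:\operatorname{dist}(s,\Lambda_0)\ge c\}$. This set avoids $\Lambda$, so it contains only finitely many points of the component of $s_0$. Thus $g_k\circ g_v=g_{v'}$ for one of finitely many indices $v'$. By Lemma A.8,
$$c\le g_{v'}'(s_0)=g_k'(s_v)\,g_v'(s_0)\le C\ell_v/t,$$
which proves (A.7).

The intervals $G_v$ with $s_v\in K$ and $\ell_v\asymp h$ are disjoint and lie within distance $Ch$ of $\Lambda_0$. That neighborhood has measure at most $Ch^{1-d}$, so there are at most $Ch^{-d}$ such intervals. By Lemma A.3, every index in $\partial A_h$ is equal or adjacent to one of these indices. Hence $|\partial A_h|\le Ch^{-d}$, and Lemma A.8 proves the lower bound.

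*Part (ii).* Now $\Lambda=S$ and $\Lambda_0=K$. Let $f\in L^2(S)$ have integral zero, and let $\Phi$ be its primitive that vanishes at both endpoints of $S$. We first show that, for every interval $U\subseteq S$,
$$\Big|\int_Uf\Big|\le C\big[\,|U|\,\|\Phi\|_\infty+|U|^{1/2}D(f)\big].\tag{A.8}$$

This is immediate if $|U|>\rho/2$. Suppose $U\subseteq K$ has length $h\le\rho/2$. Choose $x\in U$ and the largest $k$ with $B(x,2h)\subseteq V_k(x)$. Since $g_j'\ge2^j$ on $U$ for $j\le k$, Lemma A.4(iv) gives
$$\int_U|f-f\circ g_k|\le h^{1/2}\sum_{j<k}2^{-j/2}\|\Delta\|_2\le Ch^{1/2}D(f).$$
Also $\int_Uf\circ g_k=\int_{g_k(U)}f\cdot(g_k^{-1})'$. By Lemma A.4(ii) and (iii), both $(g_k^{-1})'$ and its derivative are at most $Ch$ in absolute value. Integration by parts bounds this integral by $Ch\|\Phi\|_\infty$. This proves (A.8) inside $K$.

If $U$ lies in an end of $S$ with link $\varphi$, then $\int_Uf$ differs from $\int_{\varphi(U)}f\cdot(\varphi^{-1})'$ by at most $C|U|^{1/2}D(f)$. Integrate by parts using the primitive of $f$ that vanishes at the left endpoint of $\varphi(U)$, and apply the bound already proved inside $K$. A general interval splits into at most three pieces of these types.

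Next we show that
$$\|\Phi\|_\infty\le C\,D(f).\tag{A.9}$$
Otherwise there is a sequence $f_i$ with $\|\Phi_i\|_\infty=1$ and $D(f_i)\to0$. By (A.8) and the Arzelà–Ascoli theorem, a subsequence of $\Phi_i$ converges uniformly to a Lipschitz function $\Phi_*$. This limit has norm one and vanishes at both endpoints.

Let $f_*=\Phi_*'$, a bounded function. For $\phi\in C_c^\infty(0,1)$, integration by parts gives $\int\phi\cdot(f_i\circ m_r)\to\int\phi\cdot(f_*\circ m_r)$. Hence $D(f_*)=0$. Almost every point of $K$ is a Lebesgue point of $f_*$, so Lemma A.5 makes $f_*$ constant. Then $\Phi_*=0$, a contradiction.

Equations (A.8) and (A.9) give $|\Phi(s)-\Phi(t)|\le C|s-t|^{1/2}D(f)$. If $w$ vanishes outside $U$ and $t\in U$, then
$$|\psi_w(f)|=\Big|\int(\Phi-\Phi(t))\,dw\Big|\le C|U|^{1/2}\,\mathrm{TV}(w)\,D(f).$$
Adding a constant to $f$ changes neither $\psi_w(f)$ nor $D(f)$, so the bound holds on all of $L^2(S)$. Lemma A.1 gives (6). For the lower bound, choose $F\in C_c^\infty(S)$ with $\psi_w(F)\ne0$ and apply Lemma A.2 to $cF/\sqrt n$. □

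**Proof of Theorem 2.** Let $\varphi=m_2\circ m_1^{-1}$. Each component is a monotone sequence of iterates $s_j$, where $s_j=m_1(z_j)$ and $s_{j+1}=m_2(z_j)$. Any accumulation point therefore has the form $m_1(z)=m_2(z)$ with $z\in[0,1]$. These scores form a closed null set, so Lemma A.7 applies. The graph of images of a wandering interval has degree at most two, and $A_h$ is connected. Hence $|\partial A_h|\le2$. Lemma A.8 with $d=0$ gives the lower bound.

Now suppose the rules agree only at an interior rank $z_0$, labeled so that $m_2'(z_0)<m_1'(z_0)$. Then the closure of $I_2$ lies in $I_1=S$. Forward iterates of $\varphi$ move every score monotonically to $s_*=m_1(z_0)$. Backward iteration from any other score must terminate, since its limit would be a second point of agreement. Thus Assumption 1 holds with $\Lambda=\{s_*\}$. Assumption 2 holds because $\varphi'(s_*)<1$. Theorem 1(i) with $d=0$ gives the upper bound. □

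**Proof of Proposition 1.** The link $s\mapsto s+1/2$ connects all scores in $S=(0,3/2)$ that are congruent modulo $1/2$. Each class has a representative in $(0,1)$, to which $\alpha$ can be added. For irrational $\alpha$, every component is therefore dense, and Assumption 1 holds with $\Lambda=S$.

For an integer $q\ge1$, let $F_q(s)=c_0q^{-\beta}\sin(4\pi qs)$, with $c_0$ chosen so that $\|F_q\|_\beta\le L$ for all $q$. Its average gain is $-3c_0q^{-\beta-1}/\pi$. It is periodic under a shift by $1/2$, so $D(F_q)\le C\operatorname{dist}(q\alpha,\mathbb Z)$. Lemma A.2 gives constants $c_1,c_2>0$, independent of $q$, $n$, and $\alpha$, such that
$$\operatorname{dist}(q\alpha,\mathbb Z)<c_1n^{-1/2}\quad\Longrightarrow\quad\mathcal R_n(w)\ge c_2q^{-\beta-1}.$$

Choose $n(q)\ge q$ with $\delta_{n(q)}\le c_2q^{-\beta-1}$. For each $q_0$, the set of $\alpha$ satisfying $\operatorname{dist}(q\alpha,\mathbb Z)<c_1n(q)^{-1/2}$ for some $q\ge q_0$ is open and contains every rational. By Baire's theorem, the intersection of these sets contains an irrational number in $(0,1/2)$. This number has the required property. □

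**Proof of Proposition 2.** Here $S=(0,1)$, and chains are compositions of the maps $m_r$, $r\ge2$, and their inverses. For a word $v$ in $\{2,\dots,R\}$, let $m_v$ be the corresponding composition. Then $m_v'\le\theta^{|v|}$ for a fixed $\theta<1$.

*Part (i).* Let $A=\bigcap_k\bigcup_{|v|=k}m_v([0,1])$. This is the unique nonempty compact solution of $A=\bigcup_{r\geq2}m_r(A)$. For similarities with disjoint ranges, its box dimension solves $\sum_{r\geq2}\lambda_r^d=1$ (Falconer, 2003, Theorems 9.1 and 9.3).

For any score $s$, the points $m_v(s)$ come arbitrarily close to every point of $A$. Thus $A$ lies in the closure of every component, and $A\subseteq\Lambda$. Disjointness of the ranges makes $A$ invariant, so a component that meets $A$ accumulates only in $A$.

From a score outside $A$, at most one inverse map applies at each step, and repeated inversion ends at some $s_*\notin\bigcup_{r\ge2}I_r$. The component is then $\{m_v(s_*)\}_v$. Since $m_v(s_*)$ is within $\theta^{|v|}$ of $A$, this component also accumulates only in $A$. Hence $\Lambda=A$. The rules differ from $m_1$ at both extreme ranks, so Assumption 1 holds. Inverses of arbitrarily long words are defined at each point of $A$, which gives Assumption 2.

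The interval $G=(0,\min_{r\ge2}m_r(0))$ is wandering, with maps $g_v=m_v$. For affine rules and $w(s)=12(s-1/2)$, the function $W_G$ is affine with slope $12\sum_v(m_v')^2>0$. The series converge because $\sum_r\lambda_r<1$. By Lemma A.7, the average gain is unbalanced.

*Part (ii).* Each range has length below one. Since the ranges cover $(0,1)$, they cannot all start at zero or all end at one. By induction, every score lies in $m_v((0,1))$ for words of every length. The inverses of these words give Assumption 2. For any other score $s$, the point $m_v(s)$ lies within $\theta^{|v|}$ of the given score. Every component is therefore dense. □

**Proof of Theorem 3.** *Part (i).* Let $f\in L^2(0,1)$ have integral zero, and let $\Phi(t)=\int_0^tf$. Write $\lambda=1-\epsilon$ and $\Delta_r=f\circ m_r-f$. Since $\Phi(0)=\Phi(1)=0$, changes of variables give
$$\Phi(m_2(t))=\lambda\Phi(t)+\lambda\int_0^t\Delta_2,\qquad\Phi(m_3(t))=\lambda\Phi(t)-\lambda\int_t^1\Delta_3.$$
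The closed ranges of $m_2$ and $m_3$ cover $[0,1]$. Hence $\|\Phi\|_\infty\le\lambda\|\Phi\|_\infty+D(f)$, or $\|\Phi\|_\infty\le D(f)/\epsilon$. Integration by parts gives $|\psi_w(f)|\le\mathrm{TV}(w)D(f)/\epsilon$, and both sides are unchanged when a constant is added to $f$. Lemma A.1 with $R=3$ completes the proof.

*Part (ii).* Choose $F\in C_c^\infty(0,1)$ with $\psi_w(F)\ne0$, scaled so that $\|F\|_\beta\le L$ and $\|F'\|_\infty\le1$. Let $\eta=\min\{1,(3n\epsilon^2)^{-1/2}\}$, and compare $(u,f)=(0,0)$ with $(-\eta F,\eta F)$. Given the past, the ranks, and the assigned score, the two outcome means differ by $\eta|F(s_i)-F(z_i)|\le\eta\epsilon$.

The assignment mechanism is the same under both parameters. The chain rule therefore bounds the Kullback–Leibler divergence by $3n\eta^2\epsilon^2/2\le1/2$. The argument of Lemma A.2 gives a root mean squared error of at least $\eta|\psi_w(F)|/3$ at one of the two parameters. □
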